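\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Ac{{\mathcal A}}
\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}
\def\Ic{{\mathcal I}}
\def\Kc{{\mathcal K}}
\def\Oc{{\mathcal O}}
\def\Pc{{\mathcal P}}
\def\Rc{{\mathcal R}}
\def\Tc{{\mathcal T}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{From the Bitter End to Expected Utility:\\ Frequently Reoptimizing Na\"{i}ve Agents under Probability Distortion}
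\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a na\"{i}ve agent with rank-dependent utility who stops a one-dimensional driftless diffusion. She recomputes an optimal plan at short intervals and follows it in between. We assume that the problem is regular and well posed, and that she prefers a small skewed gamble to any sure positive payoff. By the usual definition of na\"{i}vety she then never stops. We show that the limit of her behavior, as the intervals shrink, can be very different. If waiting carries an additive, exponentially discounted cost, however small, she stops no later than an expected utility maximizer who pays no cost. If moreover the distortion is concave and the cost tends to zero, her behavior is asymptotically optimal for that maximizer. If waiting carries a benefit of the same form, she never stops. With neither, the limit depends on how ties among optimal plans are broken; for strictly concave utility, every stopping time is a limit. For a real option under inverse $S$-shaped distortion, we give explicit conditions under which a vanishing cost leads to exercise at the classical threshold, or strictly below it.
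\end{abstract}

\section{Introduction}

The decisions to sell an asset, to launch a project and to leave a casino are all stopping problems. Under expected utility, a plan that is optimal today is still optimal tomorrow, so solving the problem also predicts what the decision-maker does. Under other preferences, plans and actions come apart. Following \cite{S55}, one distinguishes the \emph{pre-committed} agent, who can bind herself to her first plan, the \emph{sophisticated} agent, who foresees her later deviations, and the \emph{na\"{i}ve} agent, who keeps replacing her plan with the one that looks best now.

Probability distortion \citep{Q82,TK92} is a leading source of this time-inconsistency. \cite{B12} showed that it produces rich gambling behavior in discrete time, and \cite{XZ13} solved the pre-committed problem in continuous time. For the other two agents, the continuous-time predictions are stark. An agent who overweights small probabilities always prefers some small skewed gamble to stopping. From this, \cite{ES15} conclude that a na\"{i}ve agent continues ``until the bitter end''. A sophisticated agent, according to \cite{ES18}, never starts. \cite{HNZ20} develop a general theory of both agents and ask whether rank-dependent utility can give more realistic predictions. They obtain threshold rules for convex distortions. For the empirically supported inverse $S$-shaped distortions, however, their na\"{i}ve agent neither sells an asset under power utility nor exercises a real option.

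These conclusions rest on one definition: the na\"{i}ve agent stops when immediate stopping first becomes optimal; see also \cite{HN18} and \cite{JY26}. There is a more basic way to describe her. Let her optimize at times $0,\delta,2\delta,\dots$, follow each plan until the next revision, and send $\delta$ to zero. This discretization goes back to \cite{P68}, and \cite{CZ22} use it to define na\"{i}ve portfolio policies. The objective of this paper is to find the resulting limit for stopping under probability distortion. To our knowledge it has not been studied, and it need not agree with the usual definition.

We consider a one-dimensional driftless diffusion, a payoff function $u$ and a distortion $w$. Assumption~\ref{asm} imposes regularity, well-posedness and the skewness preference behind the bitter end. We subtract from the objective an expected discounted cost of waiting, of size $\eps$. Whatever $\eps$ is, immediate stopping remains strictly suboptimal at every state with a positive payoff. Nevertheless, the limit as $\delta\to0$ depends on the \emph{sign} of $\eps$.

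Our main result, Theorem~\ref{thm:cost}, concerns $\eps>0$. For every distortion allowed by the assumption, and every choice among optimal plans, the na\"{i}ve agent stops in the limit no later than an agent who neither distorts probabilities nor pays the cost. If $w$ is concave and $\eps\to0$ at any rate, her stopping time is asymptotically optimal for that undistorted agent. In this case the distortion shapes each of her plans but disappears from her behavior.

For $\eps<0$ she never stops in the limit (Theorem~\ref{thm:benefit}), in agreement with the usual definition. For $\eps=0$, the case treated in the literature, preferences do not determine behavior. If $u$ is strictly concave, for instance, every stopping time is a limit of na\"{i}ve behavior built from exactly optimal plans (Theorem~\ref{thm:folk}).

The mechanism is as follows. Rank-dependent utility evaluates the law of the stopped state and ignores which stopping time produces that law. A discounted cost favors a widely dispersed stopping time, which ends some paths almost at once and lets others run long. Such a plan can be strictly positive almost surely and still stop before time $\delta$ with probability at least of order $\sqrt\delta$. The na\"{i}ve agent replays this opening phase $1/\delta$ times per unit of time, and so she stops.

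The main work is to find the states where this happens. On an interval that the optimal law barely charges, the marginal decision weight is nearly constant. Marginal changes of plan inside the interval are then judged by expected utility, and the interval cannot contain much of the curvature of the concave majorant of $u$. Proposition~\ref{prop:early} makes this quantitative, without solving for the optimal plan.

The closest earlier result is that of \cite{HHT17}, who show that a na\"{i}ve prospect theory agent may stop if she can randomize. \cite{HHOZ19} and \cite{HOZ21} study randomizing na\"{i}ve gamblers in discrete time. We allow randomization, but our effect does not depend on it. For $\eps>0$, strictly concave $w$ and differentiable, strictly increasing $u$, the optimal plan is unique, non-randomized and almost surely positive (Proposition~\ref{prop:pure}). What the effect does need is that a plan, like a standing order, can be executed between revisions.

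Our proofs use two known ideas. One is the local utility function of \cite{M82}. The other is the exchange of continuations between stopped and running paths, by which \cite{BCH17} explain the optimality of the Skorokhod embeddings of \cite{R69} and \cite{R71}. The plans selected by $\eps>0$ are of Rost's type; see \cite{CP15} for such embeddings in diffusions.

Section~\ref{sec:model} formulates the model. Section~\ref{sec:limit} establishes the limit theorems, and Section~\ref{sec:app} applies them to inverse $S$-shaped distortions. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Na\"{i}ve Stopping under Repeated Reoptimization}\label{sec:model}

Let $B$ be a standard Brownian motion. Let $\sigma:[0,\infty)\to[0,\infty)$ be Lipschitz, with $\sigma(0)=0$ and $\sigma>0$ on $\R_+:=(0,\infty)$. The state process solves
\[
dX^x_t=\sigma(X^x_t)\,dB_t,\qquad X^x_0=x>0.
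\]
We drop the superscript when the initial state is clear, and write $T_E:=\inf\{t\ge0:X_t\in E\}$ and $T_y:=T_{\{y\}}$.

We use the following standard facts. The process $X^x$ is a strictly positive martingale, is nondecreasing in $x$, and converges to $X^x_\infty:=0$. It takes values on both sides of $x$ at arbitrarily small times. It has a transition density that is continuous in time \citep[Section 4.11]{IM65}. Finally, locally uniformly in $x\in\R_+$,
\begin{equation}\label{scaling}
\big(\delta^{-1/2}(X^x_{\delta t}-x)\big)_{t\ge0}\to\sigma(x)B\quad\text{in law as }\delta\to0.
\end{equation}

A \emph{plan} is a $[0,\infty]$-valued stopping time of the usual augmentation $(\Fc_t)$ of the filtration generated by $B$ and an independent uniform variable. Plans with the same joint law with $B$ are identified, and $\Tc$ is the set of plans. A stopping time of any filtration in which $B$ is a Brownian motion has the joint law of a plan. We may therefore mix, concatenate and truncate plans, and condition on the past to obtain a continuation plan.

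Fix $r>0$ and put $c(t):=1-e^{-rt}$. For $\eps\in\R$, the agent at state $x$ maximizes
\[
J_\eps(x;\tau):=J(x;\tau)-\eps\,\E[c(\tau)],
\]
where
\[
J(x;\tau):=\int_0^\infty w\big(\P[u(X^x_\tau)>v]\big)\,dv=\int_0^\infty w\big(\P[X^x_\tau>y]\big)\,du(y).
\]
Thus waiting costs $\eps r$ per unit of time, discounted at rate $r$. The cost is not a source of time-inconsistency under expected utility with a commonly discounted payoff; here it serves as a small perturbation of $J$, and we use it through the identity $c(s+t)-c(s)=e^{-rs}c(t)$. Let $\Oc(x,\eps)$ be the set of optimal plans. An \emph{optimal law at $x$} is the law of $X^x_\tau$ for some $\tau\in\Oc(x,0)$.

The following assumption is in force throughout.

\begin{Assumption}\label{asm}
\begin{itemize}
\item[(i)] $u:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $u(0)=0$ and $u\not\equiv0$.
\item[(ii)] $w:[0,1]\to[0,1]$ is continuous, with $w(0)=0$ and $w(1)=1$. It is $C^2$ with $w'>0$ on $(0,1)$, concave near $0$, and either concave or convex near $1$.
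\item[(iii)] $\int_0^\infty w(1\wedge\frac xy)\,du(y)<\infty$ for all $x>0$.
\item[(iv)] At each $x$ with $u(x)>0$, the one-sided derivatives $u'_\pm(x)$ exist and are finite, and
\[
w(p)(1-p)\,u'_+(x)>(1-w(p))\,p\,u'_-(x)\quad\text{for some }p\in(0,1).
\]
\end{itemize}
\end{Assumption}

Part (iii) ensures that there is an optimal plan to follow. Part (iv) is a form of the ``skewness preference in the small'' of \cite{ES15}. Its inequality holds whenever $w'(0+)=\infty$ and $u'_+(x)>0$.

\begin{Lemma}\label{lem:basic}
The set $\Tc$ has a compact metrizable topology in which the law of $(\tau,X^x_\tau)$ and the value $J_\eps(x;\tau)$ are continuous in $(x,\eps,\tau)$. Hence $\Oc$ has nonempty values and a closed graph. Moreover,
\begin{equation}\label{neverzero}
\max_{\tau\in\Tc}J_\eps(x;\tau)>u(x)\quad\text{if }u(x)>0\text{ or }\eps\le0.
\end{equation}
\end{Lemma}

\begin{proof}
By \cite{BC77}, $\Tc$ has a compact metrizable topology in which $\tau\mapsto\E[Z_\tau]$ is continuous for every bounded process $Z$ that is a function of $B$ and has continuous paths on $[0,\infty]$. Since $|X^x-X^{x'}|$ is a nonnegative martingale, $\E|X^x_\tau-X^{x'}_\tau|\le|x-x'|$. This gives continuity of the law. Continuity of $J_\eps$ follows by dominated convergence, because $\P[X^x_\tau>y]\le x/y$ and $du$ has no atoms.

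Suppose $u(x)>0$. The exit time from $(x-ph,\,x+(1-p)h)$ has mean $O(h^2)$, so its value is
\[
u(x)+h\big[w(p)(1-p)u'_+(x)-(1-w(p))p\,u'_-(x)\big]+o(h).
\]
This exceeds $u(x)$ for small $h$. If $u(x)=0$ and $\eps\le0$, use $T_y$ with $u(y)>0$.
\end{proof}

By \eqref{neverzero}, for $\eps=0$ the na\"{i}ve stopping law of \cite{HNZ20} is to continue everywhere. For $\eps>0$ it still continues wherever $u>0$. We note one more consequence of \eqref{neverzero}. Since $\E[X^x_\tau]\le x$,
\begin{equation}\label{twosides}
J(x;\tau)>u(x)\quad\Longrightarrow\quad\P[X^x_\tau>x]>0\ \text{ and }\ \P[X^x_\tau<x]>0.
\end{equation}

We now adapt the construction of \cite{CZ22} to stopping. Fix the initial state and $\delta>0$. Let $\xi_0,\xi_1,\dots$ be independent uniform variables, independent of $B$. Let $\Gc_k$ be generated by $(B_t)_{t\le k\delta}$, $\xi_0,\dots,\xi_{k-1}$ and the null sets.

\begin{Definition}[Na\"{i}ve Stopping Time]
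For each $k\ge0$, choose a plan in $\Oc(X_{k\delta},\eps)$ in a $\Gc_k$-measurable way. Apply it to $B_{k\delta+\cdot}-B_{k\delta}$ and $\xi_k$, and call the result $\tau_k$. With $k^*:=\inf\{k:\tau_k\le\delta\}$, we call
\[
\nu:=k^*\delta+\tau_{k^*}\qquad(\nu:=\infty\text{ if }k^*=\infty)
\]
a $(\delta,\eps)$-na\"{i}ve stopping time.
\end{Definition}

For random times $\nu_n$ and $S$, we write $\limsup\nu_n\le S$ if $\P[\nu_n>S+h]\to0$ for all $h>0$. We write $\liminf\nu_n\ge S$ if $\P[\nu_n<S\wedge t-h]\to0$ for all $t,h>0$. Together they mean that $\nu_n\to S$ in probability in $[0,\infty]$, which we write as $\nu_n\to S$.

\section{Limits of Na\"{i}ve Stopping Times}\label{sec:limit}

We first describe the undistorted benchmark. Since $w(p)/p$ is bounded away from zero, Assumption~\ref{asm}(iii) gives $\int_1^\infty y^{-1}du(y)<\infty$, and hence $u(y)/y\to0$ as $y\to\infty$. The least concave majorant $\hat u$ of $u$ is therefore finite, continuous and nondecreasing, with $\hat u(0)=0$ and $\hat u(y)/y\to0$. Put
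\[
\Gamma:=\supp(-\hat u'')\subseteq\{y>0:u(y)=\hat u(y)\},
\]
where $-\hat u''$ is viewed as a measure on $\R_+$. Note that $u>0$ on $\Gamma$. The process $\hat u(X_{t\wedge T_\Gamma})$ is a bounded martingale. Together with Jensen's inequality this gives the classical result \citep[cf.][]{DK03}
\[
\sup_{\tau\in\Tc}\E[u(X^x_\tau)]=\E[u(X^x_{T_\Gamma})]=\hat u(x).
\]

More generally, for a relatively open interval $I\subseteq[0,\infty)$, let $u_I$ be the least concave majorant of $u$ on $I$. It is nondecreasing, and the measure $m_I:=-u_I''$ on $I\setminus\{0\}$ is supported in $\{u=u_I\}$.

The next definition involves only the optimal laws of the costless pre-committed problem. These are the objects computed by \cite{XZ13}.

\begin{Definition}[Active and Idle States]
A state $x>0$ is \emph{active} if there is a relatively open interval $I\ni x$ such that $x\in\supp m_I$ and every optimal law at $x$ charges both $I\cap[0,x)$ and $I\cap(x,\infty)$.

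It is \emph{idle} if, for every optimal law $\mu$ at $x$, there are $0<a<x<b$ such that $\mu([a,b])=0$ and $u(x)$ lies strictly below the chord of $u$ over $[a,b]$.

We denote by $\Ac$ the closure in $\R_+$ of the set of active states, and by $\Ic$ the interior of the set of idle states.
\end{Definition}

By \eqref{neverzero} and \eqref{twosides}, every state in $\Gamma$ is active, with $I=[0,\infty)$.

\subsection{Optimal Plans over Short Times}

The following estimate is the key to our results.

\begin{Proposition}\label{prop:early}
Let $x_0$ be active, with interval $I$. There are an open neighborhood $U$ of $x_0$ and $\bar\eps,\kappa,\delta_0>0$ such that
\begin{equation}\label{early}
\P[\tau\le\delta]\ge\kappa\,m_I\big((x-\sqrt\delta,x+\sqrt\delta)\big)
\end{equation}
for all $x\in U$, $\eps\in(0,\bar\eps]$, $\tau\in\Oc(x,\eps)$ and $\delta\in(0,\delta_0]$. If $x_0\in\Gamma$ and $I=[0,\infty)$, then $\bar\eps$ may be prescribed arbitrarily.
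\end{Proposition}

The constants do not deteriorate as $\eps\downarrow0$. The next result goes in the opposite direction.

\begin{Proposition}\label{prop:late}
\begin{itemize}
\item[(i)] Let $x_0$ be idle. There are an open neighborhood $U$ of $x_0$ and $\bar\eps>0$ such that $\P[X^x_\tau\in U]=0$ for all $x\in U$, $|\eps|\le\bar\eps$ and $\tau\in\Oc(x,\eps)$.
\item[(ii)] Let $x_0,\bar\eps>0$ be arbitrary. There are an open neighborhood $U$ of $x_0$ and $\delta_0>0$ such that $\P[\tau\le\delta_0,\,X^x_\tau\in U]=0$ for all $x\in U$, $\eps\in[-\bar\eps,0)$ and $\tau\in\Oc(x,\eps)$.
\end{itemize}
\end{Proposition}

Both propositions are proved in Appendix~\ref{app:props}, using the marginal conditions of Appendix~\ref{app:marginal}.

To pass from plans to behavior, let $\nu_n$ be $(\delta_n,\eps_n)$-na\"{i}ve with $\delta_n\to0$, and let $\Pc_n\subseteq\R_+\times\Tc$ be sets of state--plan pairs. We call $(\Pc_n)$ \emph{hasty} at $x_0$ if there are an open $U\ni x_0$ and a finite measure $m$ with $x_0\in\supp m$ such that
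\[
\P[\tau\le\delta_n]\ge m\big((x-\sqrt{\delta_n},x+\sqrt{\delta_n})\big)
\]
for all large $n$ and all $(x,\tau)\in\Pc_n$ with $x\in U$. We call it \emph{patient} at $x_0$ if, for some open $U\ni x_0$, all such pairs satisfy instead $\P[\tau\le\delta_n,\,X^x_\tau\in U]=0$.

\begin{Lemma}\label{lem:transfer}
Let $S$ be a stopping time of $B$.
\begin{itemize}
\item[(i)] Suppose the $n$-th agent uses pairs from $\Pc_n$ at all dates $k\delta_n\ge S$, and $(\Pc_n)$ is hasty at every point of a set $E$. If $X_S\in\overline E$ on $\{S<\infty\}$, then $\limsup\nu_n\le S$.
\item[(ii)] Suppose she uses pairs from $\Pc_n$ at all dates $k\delta_n<S$, and $(\Pc_n)$ is patient at every point of a compact set $\Kc\subset\R_+$. Then $\P[\nu_n<S\wedge t,\,X_{\nu_n}\in\Kc]\to0$ for every $t<\infty$.
\end{itemize}
\end{Lemma}

Appendix~\ref{app:transfer} contains the proof.

\subsection{The Three Regimes}

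\begin{Theorem}[A Cost of Waiting]\label{thm:cost}
Suppose Assumption~\ref{asm} holds. Let $\delta_n\to0$, let $(\eps_n)$ be positive and bounded, and let $\nu_n$ be any $(\delta_n,\eps_n)$-na\"{i}ve stopping times from the initial state $x$.
\begin{itemize}
\item[(i)] We have $\limsup\nu_n\le T_\Gamma$. In particular, $\nu_n\to0$ if $u$ is strictly concave.
\item[(ii)] If $\eps_n\to0$, then $\liminf\nu_n\ge T_{\R_+\setminus\Ic}$ and $\limsup\nu_n\le T_\Ac$.
\item[(iii)] If $w$ is concave, then $\{u<\hat u\}\subseteq\Ic$. If in addition $\eps_n\to0$, then
\[
\E[u(X^x_{\nu_n})]\to\sup_{\tau\in\Tc}\E[u(X^x_\tau)],
\]
and $\nu_n\to T_\Gamma$ provided that $\Gamma=\{y>0:u(y)=\hat u(y)\}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\Pc_n$ be the graph of $\Oc(\cdot,\eps_n)$. By Proposition~\ref{prop:early}, $(\Pc_n)$ is hasty on $\Gamma$, and at all active states if $\eps_n\to0$. Lemma~\ref{lem:transfer}(i) gives the upper bounds in (i) and (ii).

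If $\eps_n\to0$, then $(\Pc_n)$ is patient on $\Ic$ by Proposition~\ref{prop:late}(i). Lemma~\ref{lem:transfer}(ii), with $S=\infty$, gives
\begin{equation}\label{noidle}
\P[\nu_n<t,\ X_{\nu_n}\in\Kc]\to0\quad\text{for all compact }\Kc\subset\Ic\text{ and }t<\infty.
\end{equation}
The range of $X$ on $[0,T_{\R_+\setminus\Ic}\wedge t-h]$ is a compact subset of the open set $\Ic$. With probability close to one it lies in a deterministic compact subset. The lower bound in (ii) follows.

Now let $w$ be concave, and let $(\alpha,\beta)$ be a component of $\{u<\hat u\}$. The function $\hat u$ is affine there. Also $\beta<\infty$, since otherwise $\hat u$ would be constant on $[\alpha,\infty)$ and equal to $u$. Let $y\in(\alpha,\beta)$ and $\tau\in\Oc(y,0)$, and put $\tau':=\inf\{t\ge\tau:X^y_t\notin(\alpha,\beta)\}$. Then
\[
\E[u(X^y_{\tau'})\mid\Fc_\tau]\ge u(X^y_\tau),
\]
with strict inequality on $\{X^y_\tau\in(\alpha,\beta)\}$. A distorted expectation with concave, strictly increasing $w$ is monotone in convex order and strictly monotone in the almost sure order. Optimality of $\tau$ therefore forces $\P[X^y_\tau\in(\alpha,\beta)]=0$. Taking $[a,b]\subset(\alpha,\beta)$ with endpoints close to $\alpha$ and $\beta$ shows that $y$ is idle. Hence $\{u<\hat u\}\subseteq\Ic$, and the last assertion follows from (i) and (ii).

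It remains to prove convergence of the expected payoff. By \eqref{noidle} and $X_t\to0$, we have $(\hat u-u)(X_{\nu_n})\to0$ in probability. By (i) and path continuity, it follows that
\[
u(X_{\nu_n})-\hat u(X_{\nu_n\wedge T_\Gamma})\to0\quad\text{in probability}.
\]
This difference is uniformly bounded below, and $\E[\hat u(X_{\nu_n\wedge T_\Gamma})]=\hat u(x)$. Fatou's lemma gives $\liminf\E[u(X_{\nu_n})]\ge\hat u(x)$, which is the supremum.
\end{proof}

In part (iii) the cost vanishes, so it is not large enough to make stopping attractive. Its role is to select how an optimal law is implemented over time. Reversing its sign reverses the selection.

\begin{Theorem}[A Benefit of Waiting]\label{thm:benefit}
Suppose Assumption~\ref{asm} holds. Let $\delta_n\to0$ and let $(\eps_n)$ be negative and bounded. Then $\nu_n\to\infty$ for any $(\delta_n,\eps_n)$-na\"{i}ve stopping times $\nu_n$.
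\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:late}(ii), the graphs of $\Oc(\cdot,\eps_n)$ are patient at every state. The range of $X$ on $[0,t]$ is a compact subset of $\R_+$. Lemma~\ref{lem:transfer}(ii) therefore gives $\P[\nu_n<t]\to0$.
\end{proof}

Without any cost or benefit, both kinds of plan are optimal and they can be combined.

\begin{Theorem}[Costless Waiting]\label{thm:folk}
Suppose Assumption~\ref{asm} holds. Let $\delta_n\to0$ and let $S$ be a stopping time of $B$.
\begin{itemize}
\item[(i)] If $X_S\in\Ac$ a.s.\ on $\{S<\infty\}$, then some $(\delta_n,0)$-na\"{i}ve stopping times converge to $S$.
\item[(ii)] If some $(\delta_n,0)$-na\"{i}ve stopping times converge to $S$, then $X_S\notin\Ic$ a.s.\ on $\{S<\infty\}$.
\end{itemize}
In particular, if $u$ is strictly concave, every $S$ is a limit. If $w$ is concave and $\Gamma=\{y>0:u(y)=\hat u(y)\}$, then $S$ is a limit if and only if $X_S\in\Gamma$ a.s.\ on $\{S<\infty\}$.
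\end{Theorem}

\begin{proof}
Let $\Pc^+$ be the set of limits in $\R_+\times\Tc$ of pairs $(x_j,\tau_j)$ with $\tau_j\in\Oc(x_j,\eps_j)$, $\eps_j>0$ and $\eps_j\to0$. Define $\Pc^-$ in the same way with $\eps_j<0$. By Lemma~\ref{lem:basic}, both sets are closed, and their sections at $x$ are nonempty compact subsets of $\Oc(x,0)$. The Kuratowski--Ryll-Nardzewski theorem gives Borel selections $x\mapsto\tau^\pm_x$.

The left side of \eqref{early} is upper semicontinuous in $\tau$, and the right side is lower semicontinuous in $x$. Hence $\Pc^+$ is hasty at every active state. Similarly, $\P[\tau<\delta_0,\,X^x_\tau\in U]$ is lower semicontinuous in $(x,\tau)$. Hence $\Pc^-$ is patient everywhere, by Proposition~\ref{prop:late}(ii).

Let the agent use $\tau^-$ at dates before $S$ and $\tau^+$ at all other dates. The two parts of Lemma~\ref{lem:transfer} give $\nu_n\to S$, which proves (i). For (ii), note that \eqref{noidle} also holds when $\eps_n=0$, and that $\Ic$ is open. The special cases follow from $\Gamma\subseteq\Ac$ and Theorem~\ref{thm:cost}(iii).
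\end{proof}

\begin{Remark}
The indeterminacy persists if the choice of plan may depend only on the current state. Let $u$ be strictly concave and $O\subseteq\R_+$ open. Use $\tau^+_x$ for $x\in O$ and $\tau^-_x$ otherwise. This family is hasty on $O$ and patient outside $\overline O$, so $\nu_n\to T_{\overline O}$. All these families generate the same na\"{i}ve stopping law in the sense of \cite{HNZ20}, namely never to stop.
\end{Remark}

Finally, we show that Theorem~\ref{thm:cost} does not rely on a coin toss at the revision date.

\begin{Proposition}\label{prop:pure}
Let $\eps>0$, $u(x)>0$ and $\tau\in\Oc(x,\eps)$.
\begin{itemize}
\item[(i)] There is a Borel function $R:\R_+\to[0,\infty]$ such that $\tau=\inf\{t>0:t\le R(X^x_t)\}$ a.s.\ on $\{\tau>0\}$.
\item[(ii)] If $u$ is differentiable at $x$ and $w$ is strictly concave on $[0,\P[X^x_\tau\ge x]]$, then $\tau>0$ a.s.
\item[(iii)] If $u$ is differentiable at $x$ and $w$ is strictly concave on $[0,1]$, then $\tau$ is the only optimal plan.
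\end{itemize}
\end{Proposition}

This is also proved in Appendix~\ref{app:props}.

\section{Application to Inverse $S$-Shaped Distortions}\label{sec:app}

We revisit two examples from Section 4 of \cite{HNZ20}. An asset price follows $dZ_t=b_0Z_t\,dt+\sigma_0Z_t\,dB_t$, with $\beta:=1-2b_0/\sigma_0^2>0$. Then $X:=Z^\beta$ is a driftless geometric Brownian motion. We take
\[
u(y)=(y^\gamma-K)^+,\qquad 0<\gamma<1,\quad K\ge0.
\]
The case $K=0$ is power utility. The case $K>0$ and $\gamma=1/\beta$ is a real option with payoff $(Z-K)^+$.

In addition to Assumption~\ref{asm}, we suppose that $w'(0+)=\infty$, and that $w$ is strictly concave on $[0,\bar p]$ and strictly convex on $[\bar p,1]$ for some $\bar p\in(0,1)$. If $w(p)$ is of order $p^\alpha$ near zero, Assumption~\ref{asm}(iii) says that $\gamma<\alpha$.

For $p\in(0,1]$, let $w_p$ be the least concave majorant of $w$ on $[0,p]$. It equals $w$ if $p\le\bar p$. Otherwise it equals $w$ up to a tangency point in $(0,\bar p)$ and is affine afterwards. Let $p^*$ be the tangency point for $p=1$, and define\footnote{The integral is finite. Assumption~\ref{asm}(iii) gives $\int_0^1w(v)v^{-1-\gamma}dv<\infty$, so $w'(v)\le w(v)/v\le Cv^{\gamma-1}$ near zero. Thus $w'(v)^{1/(1-\gamma)}$ is at most a constant times $w(v)v^{-1-\gamma}$ there.}
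\[
s(p):=w_p'(p-),\qquad g_p(v):=\left(\frac{w_p'(v)}{s(p)}\right)^{1/(1-\gamma)},\qquad M(p):=\int_0^pg_p(v)\,dv.
\]
The functions $s$ and $M$ are continuous. On $(0,\bar p]$ the function $M$ is strictly increasing, with $M(0+)=0$. Also $M(1)>1$. Put $V(p):=s(p)M(p)^{1-\gamma}$ and $x_K:=K^{1/\gamma}$. The next lemma is an application of the quantile method of \cite{XZ13}.

\begin{Lemma}\label{lem:quantile}
The function $V$ is strictly increasing. The optimal laws at $x$ are exactly those with nonincreasing quantile function
\[
Q=\frac{x}{M(p)}\,g_p\,1_{(0,p)},
\]
where $p$ maximizes $x^\gamma V(p)-Kw(p)$ over $(0,1]$. For such $p$, $Q>x_K$ on $(0,p)$.
\end{Lemma}

The proofs for this section are in Appendix~\ref{app:examples}.

\begin{Example}[Power Utility]
Let $K=0$. In the limit, the na\"{i}ve agent sells at once if $\eps>0$ and never sells if $\eps<0$. If $\eps=0$, she may sell at any stopping time.

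Here the maximizer in Lemma~\ref{lem:quantile} is $p=1$. The optimal law has an atom of size $1-p^*$ at $x/M(1)<x$, so $\P[X^x_\tau\ge x]\le p^*<\bar p$. By Lemma~\ref{lem:basic}, the inequality $\P[X^x_\tau\ge x]<\bar p$ persists for small $\eps>0$, locally uniformly in $x$. Proposition~\ref{prop:pure} then shows that her plans are non-randomized and almost surely positive. At each revision she intends to keep the asset for a while, and yet she sells almost immediately.
\end{Example}

Now let $K>0$. Then $\Gamma=[x^*,\infty)$, where $x^*:=(K/(1-\gamma))^{1/\gamma}$. In terms of the price, this is the classical exercise threshold $K\beta/(\beta-1)$.

\begin{Proposition}[Real Option]\label{prop:option}
In the setting of this section, let $K>0$. Let $\delta_n,\eps_n>0$ tend to zero, and let $\nu_n$ be any $(\delta_n,\eps_n)$-na\"{i}ve stopping times. Then $\liminf\nu_n\ge T_{[x_K,\infty)}$ and $\limsup\nu_n\le T_{[x^*,\infty)}$. Moreover:
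\begin{itemize}
\item[(i)] If $M(p^*)\ge1$, then $\nu_n\to T_{[x^*,\infty)}$.
\item[(ii)] If $M(\bar p)<1$, then $\limsup\nu_n\le T_{[x',\infty)}$ for some $x'<x^*$.
\item[(iii)] If $M<1$ on $(0,p_0)$ and $M>1$ on $(p_0,1]$ for some $p_0\in(0,1)$, then $\nu_n\to T_{[\bar x,\infty)}$ for some $\bar x\in[x_K,x^*]$.
\end{itemize}
\end{Proposition}

Thus the agent holds the option while it is out of the money and exercises it at a moderate gain. This happens although her costless optimal plans have unbounded upside. It is the reversal between plan and action that \cite{B12} found for na\"{i}ve gamblers in discrete time.

\begin{Example}
Let $w(p)=p^\alpha/(p^\alpha+(1-p)^\alpha)$ with $\frac12<\alpha<1$, and let $\gamma<\alpha$. Then $\bar p=\frac12$ and $w'(\bar p)=\alpha$. As $\gamma\uparrow\alpha$, we have $M(p^*)\to\infty$. So for $\gamma$ near $\alpha$, the na\"{i}ve agent exercises exactly at the classical threshold. As $\gamma\downarrow0$, we have $M(\bar p)\to w(\bar p)/w'(\bar p)=1/(2\alpha)<1$. So for small $\gamma$ she exercises strictly below it. In particular, the concavity of $w$ in Theorem~\ref{thm:cost}(iii) cannot simply be dropped.
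\end{Example}

\section{Conclusions}\label{sec:concl}

An agent who never finds immediate stopping optimal may still stop, if she reoptimizes often and follows her plan in between. Under Assumption~\ref{asm}, an arbitrarily small discounted cost of waiting makes her stop, in the limit, no later than an expected utility maximizer. A benefit of the same form produces the bitter end. With neither, her behavior is not determined by $u$ and $w$.

Several questions remain open. For non-concave $w$ and general $u$, Theorem~\ref{thm:cost}(ii) gives two bounds, and we have shown that they coincide only in the cases stated. Our cost enters additively, and discounting the payoff inside the distortion may select other plans. Finally, the proofs use a one-dimensional state and a single distortion function. They do not cover cumulative prospect theory with separate distortions for gains and losses.

\appendix

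\section{Marginal Conditions for Optimal Plans}\label{app:marginal}

Fix $x>0$, $\eps\in\R$ and $\tau\in\Oc(x,\eps)$ with $\P[\tau>0]>0$. Let $\mu$ be the law of $X_\tau$, and put
\[
H(y):=\mu((y,\infty)),\qquad\ell:=\min\supp\mu,\qquad y_0:=\min\{y\ge0:H(y)\le\tfrac12\}.
\]
We have $\ell<x$. Otherwise $X_{t\wedge\tau}\ge\E[X_\tau\mid\Fc_t]\ge x$ for all $t$, which forces $\tau=0$.

Define the local utility
\[
\phi(y):=\int_{y_0}^yw'(H(z))\,du(z)\in[-\infty,\infty].
\]
Here $w'(0)$ and $w'(1)$ are the one-sided limits, possibly infinite, and $0\cdot\infty:=0$. A plan $\theta$ is \emph{admissible at $y$} if $\E[\phi(X^y_\theta)^-]<\infty$.

\begin{Lemma}\label{lem:linear}
The variable $\phi(X_\tau)$ is integrable, and $\tau$ maximizes
\[
L(\theta):=\E[\phi(X^x_\theta)-\eps c(\theta)]
\]
among the plans admissible at $x$. The function $\phi$ is finite and continuous on $(\ell,\infty)$.
\end{Lemma}

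\begin{proof}
By Assumption~\ref{asm}(ii), there is a constant $C$ such that $pw'(p)\le Cw(p)$ on $(0,\frac12]$, and
\[
(1-p)w'(p)\le C,\qquad\sup_{[1/4,\,p]}w'\le C+w'(p)\qquad\text{for }p\in[\tfrac12,1].
\]
For a plan $\theta$ with $G(y):=\P[X^x_\theta>y]$, Tonelli's theorem gives
\begin{equation}\label{tonelli}
\E[\phi(X^x_\theta)^+]=\int_{y_0}^\infty w'(H)\,G\,du,\qquad\E[\phi(X^x_\theta)^-]=\int_0^{y_0}w'(H)(1-G)\,du.
\end{equation}
For $G=H$ both integrals are finite, by the bounds above.

Let $\theta$ be admissible and $\eta\in(0,\frac14]$. Following $\theta$ with probability $\eta$, and $\tau$ otherwise, gives the tail function $H_\eta=H+\eta(G-H)$. Since $H_\eta\ge(1-\eta)H$ and $H_\eta\ge H-\eta(1-G)$,
\[
\frac{w(H_\eta)-w(H)}{\eta}\ge
\begin{cases}
-2Cw(H)&\text{on }[y_0,\infty),\\
-(1-G)(C+w'(H))&\text{on }[0,y_0).
\end{cases}
\]
The right side is $du$-integrable, and the left side tends to $w'(H)(G-H)$ as $\eta\to0$. Optimality of $\tau$, Fatou's lemma and \eqref{tonelli} give $L(\theta)\le L(\tau)$.

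If $\ell<y<y_0$, then $\frac12\le H\le H(y)<1$ on $[y,y_0)$. Hence $\phi>-\infty$ on $(\ell,\infty)$. For $\ell<a<x<b$, the exit time from $(a,b)$ is therefore admissible, and $L(\tau)<\infty$ gives $\phi(b)<\infty$. Continuity holds because $du$ has no atoms.
\end{proof}

For an interval $D\subseteq[0,\infty]$, put
\[
\mu_D:=\P[\tau\in D,\ X_\tau\in\cdot\,],\qquad\eps_D:=\sup_{t\in D}\eps e^{-rt}.
\]
Call $y>0$ a \emph{$D$-stopping point} if it is an atom of $\mu_D$, or if $y\in\supp\mu_D$ and $y>\ell$. In both cases $\phi(y)$ is finite.

\begin{Lemma}\label{lem:marginal}
\begin{itemize}
\item[(i)] If $y$ is a $D$-stopping point and $\theta$ is admissible at $y$, then
\[
\E[\phi(X^y_\theta)]-\phi(y)\le\eps_D\,\E[c(\theta)].
\]
\item[(ii)] Let $y>0$ with $\phi(y)$ finite. Let $S$ be a stopping time, and let $A\in\Fc_S$ be contained in $\{S\le\tau,\,X_S=y\}$. Then
\begin{equation}\label{go}
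\E[\phi(X_\tau)-\phi(y);A]\ge\E[\eps e^{-rS}c(\tau-S);A].
\end{equation}
If $y$ is a $D$-stopping point, then also
\begin{equation}\label{stop}
\E[\phi(X_\tau)-\phi(y);A]\le\eps_D\,\E[c(\tau-S);A].
\end{equation}
\item[(iii)] In the setting of (ii), if $y$ is a $D$-stopping point and $\eps e^{-rS}>\eps_D$ on $A$, then $\tau=S$ a.s.\ on $A$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Prolonging the plan by a time $\zeta$ on $\{\tau\in D\}$ changes the cost by $\eps e^{-r\tau}c(\zeta)\le\eps_Dc(\zeta)$. If $y$ is an atom of $\mu_D$, append an independent copy of $\theta$ on $\{\tau\in D,\,X_\tau=y\}$ and apply Lemma~\ref{lem:linear}.

Otherwise, take $h>0$ small. The event $\{\tau\in D,\,|X_\tau-y|<h^2\}$ has positive probability. On it, continue until $X$ hits $\{y-h,y,y+h\}$. Then follow $\theta$ if $y$ was hit, and stop if not. The new plan is admissible. As $h\to0$, the conditional probability of hitting $y$ tends to one, and the conditional mean duration of the first stage tends to zero. Since $\phi$ is continuous at $y$, the gain in $L$, divided by the probability of the event, has lower limit at least
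\[
\E[\phi(X^y_\theta)]-\phi(y)-\eps_D\E[c(\theta)].
\]
By Lemma~\ref{lem:linear} this is at most zero.

(ii) Comparing $\tau$ with the admissible plan that stops at $S$ on $A$, and at $\tau$ elsewhere, gives \eqref{go}. Under $\P[\,\cdot\mid A]$, the time $\tau-S$ is a plan for the process restarted at $y$. It is admissible because $\phi(X_\tau)$ is integrable. So (i) gives \eqref{stop}.

(iii) By \eqref{go} and \eqref{stop}, $\E[(\eps e^{-rS}-\eps_D)\,c(\tau-S);A]\le0$.
\end{proof}

\section{Proofs of Propositions \ref{prop:early}, \ref{prop:late} and \ref{prop:pure}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:early}]
\emph{Step 1: choice of constants.} There are $\eta,\bar\eps>0$ and a neighborhood $U$ of $x_0$, relatively compact in $I\setminus\{0\}$, such that
\begin{equation}\label{spread}
\P[X^x_\tau\in I,\ X^x_\tau<x-\eta]>\eta,\qquad\P[X^x_\tau\in I,\ X^x_\tau>x+\eta]>\eta
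\end{equation}
for all $x\in U$, $\eps\in(0,\bar\eps]$ and $\tau\in\Oc(x,\eps)$. If not, Lemma~\ref{lem:basic} gives optimal triples $(x_n,\eps_n,\tau_n)\to(x_0,0,\tau)$ that violate \eqref{spread} with $\eta=1/n$. By the portmanteau theorem, the optimal law of $X^{x_0}_\tau$ then misses one side of $x_0$ in $I$. This contradicts the activity of $x_0$.

If $x_0\in\Gamma$ and $I=[0,\infty)$, the same argument works for any prescribed $\bar\eps$. In that case $\eps_n\to\eps\in[0,\bar\eps]$ along a subsequence, and the limit law charges both sides of $x_0$ by \eqref{neverzero} and \eqref{twosides}.

Write $\rho:=\sqrt\delta$. Choose $\delta_0$ so that $10\sqrt{\delta_0}<\eta$ and the $10\sqrt{\delta_0}$-neighborhood $U'$ of $U$ is relatively compact in $I\setminus\{0\}$. By \eqref{scaling}, after reducing $\delta_0$ there is $q_0>0$ such that
\[
\P[T_y<\delta]\ge q_0\qquad\text{for }x\in U,\ |y-x|\le10\rho,\ \delta\le\delta_0.
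\]
Since $u_I$ is nonnegative, concave and nondecreasing, there is $\Lambda$ such that
\begin{equation}\label{lip}
|u_I(y)-u_I(z)|\le\Lambda|y-z|\qquad\text{for }y\in I,\ z\in U'.
\end{equation}
Finally, choose $C\ge1$ such that $|w'(p')/w'(p)-1|\le C|p'-p|$ for $p,p'\in[\frac\eta2,1-\frac\eta2]$.

Fix $x,\eps,\tau,\delta$ as in the statement, and use the notation of Appendix~\ref{app:marginal}. By \eqref{spread}, $\ell<x-10\rho$. Put $q:=\P[\tau\le\delta]$ and $W:=(x-\rho,x+\rho)$. As $m_I(W)\le m_I(U')<\infty$, it suffices to show that $m_I(W)\le4C\Lambda q$ when
\[
m_I(W)>0\quad\text{and}\quad q<\min\Big\{\frac{q_0}{18},\frac\eta2,\frac1C\Big\}.
\]
Pick $z\in W\cap\supp m_I$, so that $u(z)=u_I(z)$.

\emph{Step 2: after time $\delta$, the plan does not stop near $x$.} Let $D:=(\delta,\infty]$, so that $\eps_D=\eps e^{-r\delta}$. For $|y-x|\le10\rho$, put $A_y:=\{T_y<\delta,\ T_y\le\tau\}$. Then
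\[
\P[A_y\cap\{\tau>\delta\}]\ge q_0-q\ge q_0/2.
\]
On $A_y$ we have $\eps e^{-rT_y}>\eps_D$. By Lemma~\ref{lem:marginal}(iii), $y$ is not a $D$-stopping point. Since $y>\ell$, this means $y\notin\supp\mu_D$.

By \eqref{spread} and $q<\eta$, the support of $\mu_D$ meets $I$ on both sides of $x$. Let $a,b\in I$ be its nearest points to the left and right of $x$. Then
\begin{equation}\label{gap}
a<x-10\rho,\qquad b>x+10\rho,\qquad\mu((a,b))\le q.
\end{equation}
The point $b$ is a $D$-stopping point. So is $a$, if $a>0$: either $a>\ell$, or $a=\ell$ is isolated in $\supp\mu_D$ and hence an atom. If $a=0$, it is never reached in finite time.

\emph{Step 3: crossing the gap does not lower the local utility.} Put $S:=\inf\{t\ge T_z:X_t\notin(a,b)\}$ and $Y:=X_{\tau\wedge S}$. Write $\E_z$ for expectation conditional on $A_z$. By \eqref{go},
\[
\E_z[\phi(X_\tau)]-\phi(z)\ge\eps_D\,\E_z[c(\tau-T_z)].
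\]
Apply \eqref{stop} at time $S$, on the two parts of $A_z\cap\{S<\tau\}$ where $X_S=a$ and $X_S=b$. This gives
\[
\E_z[\phi(X_\tau)-\phi(Y)]\le\eps_D\,\E_z[c(\tau-S);S<\tau]\le\eps_D\,\E_z[c(\tau-T_z)].
\]
Subtracting, we obtain an inequality that no longer involves the cost:
\begin{equation}\label{cross}
\E_z[\phi(Y)]\ge\phi(z).
\end{equation}
On $A_z$ we have $Y\in[a,b]$, and optional sampling gives $\E_z[Y]=z$. By \eqref{gap}, the conditional probability that $Y\in(a,b)$ is at most $2q/q_0\le1/9$. Both $a$ and $b$ are at distance at least $9\rho$ from $z$. Therefore
\begin{equation}\label{far}
d:=\E_z|Y-z|\ge8\rho.
\end{equation}

\emph{Step 4: on the gap, the local utility is nearly affine in $u$.} Put $p:=H(x)\in(\eta,1-\eta)$. By \eqref{gap}, $|H-p|\le q$ on $[a,b)$, and so $|w'(H)/w'(p)-1|\le Cq<1$ there. The function $\psi(v):=v+Cq|v|$ is increasing. Since $u\le u_I$ and $u(z)=u_I(z)$, for $y\in[a,b]$ we get
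\[
\phi(y)-\phi(z)\le w'(p)\,\psi\big(u(y)-u(z)\big)\le w'(p)\,\psi\big(u_I(y)-u_I(z)\big).
\]
Together with \eqref{cross} and \eqref{lip}, this yields
\begin{equation}\label{upper}
u_I(z)-\E_z[u_I(Y)]\le Cq\Lambda d.
\end{equation}
On the other hand, Taylor's formula for concave functions and $\E_z[Y]=z$ give
\[
u_I(z)-\E_z[u_I(Y)]=\frac12\int\big(\E_z|Y-y|-|z-y|\big)\,m_I(dy).
\]
The integrand is nonnegative by Jensen's inequality. For $y\in W$ it is at least $d-2|z-y|\ge d-4\rho\ge d/2$, by \eqref{far}. So the left side is at least $d\,m_I(W)/4$. Comparing with \eqref{upper} gives $m_I(W)\le4C\Lambda q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
We write $H_n,\ell_n,\phi_n$ for the objects of Appendix~\ref{app:marginal} that belong to a plan $\tau_n$.

(i) Suppose the claim fails. Then there are optimal triples $(x_n,\eps_n,\tau_n)\to(x_0,0,\tau)$ and points $y_n\to x_0$ in the support of the law of $X^{x_n}_{\tau_n}$. The law $\mu$ of $X^{x_0}_\tau$ is optimal at $x_0$. Take $[a,b]$ as in the definition of an idle state.

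By \eqref{neverzero} and \eqref{twosides}, the tail function of $\mu$ equals a constant $p\in(0,1)$ on $[a,b]$. Since $\mu([a,b])=0$, we have $H_n\to p$ uniformly on $[a,b]$. Thus, for large $n$, $\P[\tau_n>0]>0$, $\ell_n\le a<y_n$, and $\phi_n$ is finite on $[a,b]$.

Apply Lemma~\ref{lem:marginal}(i) at $y_n$, with $D=[0,\infty]$ and $\theta$ the exit time from $(a,b)$:
\[
\frac{b-y_n}{b-a}\big(\phi_n(a)-\phi_n(y_n)\big)+\frac{y_n-a}{b-a}\big(\phi_n(b)-\phi_n(y_n)\big)\le|\eps_n|.
\]
The left side tends to $w'(p)$ times the excess of the chord of $u$ over $u(x_0)$. This limit is positive, a contradiction.

(ii) Suppose the claim fails. Then there are optimal triples $(x_n,\eps_n,\tau_n)\to(x_0,\eps,\tau)$ with $\eps_n<0$, and points $y_n\to x_0$ in the support of $\P[\tau_n\le\frac1n,\,X^{x_n}_{\tau_n}\in\cdot\,]$. By \eqref{neverzero}, $\P[\tau>0]>0$, so $\P[X^{x_0}_\tau<x_0]>0$. Hence $\ell_n<x_n\wedge y_n$ for large $n$, and $y_n$ is a $[0,\frac1n]$-stopping point of $\tau_n$.

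Let $S_n:=\inf\{t\ge2/n:X^{x_n}_t=y_n\}$. As $\eps_n<0$, we have $\eps_ne^{-rS_n}>\sup_{t\le1/n}\eps_ne^{-rt}$. Lemma~\ref{lem:marginal}(iii) gives $\tau_n\le S_n$ a.s. By Doob's inequality, $X^{x_n}\to X^{x_0}$ uniformly in probability. Moreover, $X^{x_0}$ visits both sides of $x_0$ at arbitrarily small positive times. So $S_n\to0$ in probability. It follows that $\tau=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
By \eqref{neverzero}, Appendix~\ref{app:marginal} applies.

(i) For $t\ge0$, put $F_t:=\R_+\cap\supp\mu_{(t,\infty]}$. These sets are closed in $\R_+$ and decrease in $t$. Define $R(y):=\sup\{t:y\in F_t\}$, with $\sup\emptyset:=0$. Almost surely on $\{\tau<\infty\}$, we have $X_\tau\in F_t$ for all rational $t<\tau$. Hence
\begin{equation}\label{inbarrier}
\tau\le R(X_\tau)\quad\text{a.s.\ on }\{\tau<\infty\}.
\end{equation}
The process enters $F_t$ at one of the at most two points of $F_t$ adjacent to $x$, or at $x$ itself. Each such point either exceeds $\ell$ or is isolated in $F_t$, so it is a $(t,\infty]$-stopping point. By Lemma~\ref{lem:marginal}(iii), $\tau\le T_{F_t}$ on $\{T_{F_t}<t\}$. Using all rational $t$, we find that almost surely
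\begin{equation}\label{openbarrier}
\tau\le s\quad\text{whenever }s<R(X_s).
\end{equation}

For $s>0$ and $h\ge0$, let $\zeta_{s,h}:=\inf\{t>s:t+h\le R(X_t)\}$. The variable $\zeta_{s+h,0}-h$ is the same functional of $(X_{t+h})_{t\ge s}$ as $\zeta_{s,h}$ is of $(X_t)_{t\ge s}$. By the Markov property and Scheff\'e's lemma, the total variation distance between the laws of these two paths tends to zero with $h$. Since $\zeta_{s+h,0}\downarrow\zeta_{s,0}$, we get $\zeta_{s,h}\to\zeta_{s,0}$ in law. But $\zeta_{s,h}$ is monotone in $h$ and at least $\zeta_{s,0}$, so the convergence is almost sure.

By \eqref{openbarrier}, $\tau\le\zeta_{s,h}$ for $h>0$. Letting $h\to0$ and then $s\to0$ gives $\tau\le\inf\{t>0:t\le R(X_t)\}$. The reverse inequality holds on $\{\tau>0\}$ by \eqref{inbarrier}.

(ii) Suppose $\P[\tau=0]>0$. Then $x$ is a $\{0\}$-stopping point, and \eqref{twosides} gives $0<H(x)<H(x-)<1$. Assumption~\ref{asm}(iv) gives $u'(x)>0$. Strict concavity of $w$ now yields
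\[
\phi'_+(x)=w'(H(x))\,u'(x)>w'(H(x-))\,u'(x)=\phi'_-(x).
\]
So the exit time from $(x-h,x+h)$ gains local utility of order $h$, at a cost of $O(h^2)$. This contradicts Lemma~\ref{lem:marginal}(i).

(iii) If $w$ is concave, an equal mixture of two optimal plans is optimal. By (i) and (ii), the mixture is a function of $B$ alone. This is possible only if the two plans coincide.
\end{proof}

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

\begin{proof}
(i) Fix $h>0$. On $\{S<\infty\}$, let $\Rc$ be the range of $X$ on $[S,S+h)$; otherwise put $\Rc:=\emptyset$. On $\{S<\infty\}$, the set $\Rc$ is a neighborhood of $X_S$, so its interior meets a fixed countable dense subset of $E$. It therefore suffices to fix $x_0\in E$ and prove that
\begin{equation}\label{goal}
\P[\nu_n>S+h+\delta_n,\ x_0\in\operatorname{int}\Rc]\to0.
\end{equation}

Take $U$ and $m$ from hastiness at $x_0$, and restrict $m$ to a compact neighborhood of $x_0$ in $U$. Put $q_k:=\P[\tau_k\le\delta_n\mid\Gc_k]$ and
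\[
N_n(y):=\#\big\{k:S\le k\delta_n\le S+h,\ |X_{k\delta_n}-y|<\sqrt{\delta_n}\big\}.
\]
For large $n$,
\begin{equation}\label{hazard}
\sum_{k\delta_n\le S+h}q_k\ge\int N_n(y)\,m(dy).
\end{equation}

We claim that, for each $y>0$, $N_n(y)\to\infty$ in probability on $\{y\in\Rc\}$. Let $S_1$ be the first visit to $y$ at or after $S$. Let $d_i$ be the first revision date strictly after $S_i$, and let $S_{i+1}$ be the first visit to $y$ at or after $d_i$. The visits to $y$ accumulate at $S_1$ from the right. So for each fixed $i$, $d_i\to S_1<S+h$ a.s.\ on $\{y\in\Rc\}$.

By \eqref{scaling} and the strong Markov property, on $\{S_i<\infty\}$ the event $\{|X_{d_i}-y|<\sqrt{\delta_n}\}$ has conditional probability at least some $c_y>0$, given the past at $S_i$. This constant does not depend on $i$ or on large $n$. The event is decided by time $S_{i+1}$. Counting it as a success when $S_i=\infty$, the number of successes among the first $j$ dominates a binomial variable with parameters $j$ and $c_y$. As $j$ is arbitrary, the claim follows.

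By Fubini's theorem, $\E\big[m(\{y\in\Rc:N_n(y)\le j\})\big]\to0$ for every $j$. Also $m(\Rc)>0$ when $x_0\in\operatorname{int}\Rc$. On this event, the sum in \eqref{hazard} therefore tends to infinity in probability.

Since $(1-q)e^q\le1$, the products $\prod_{i\le k}e^{q_i}1_{\{\tau_i>\delta_n\}}$ form a nonnegative supermartingale. Its maximal inequality gives, for every $\lambda>0$,
\[
\P\Big[\nu_n>S+h+\delta_n,\ \sum_{k\delta_n\le S+h}q_k\ge\lambda\Big]\le e^{-\lambda}.
\]
This proves \eqref{goal}.

(ii) Cover $\Kc$ by finitely many of the open sets given by patience. Choose $\eta>0$ such that, for each $y\in\Kc$, one of these sets contains $(y-\eta,y+\eta)$. For large $n$, almost surely on $\{\nu_n<S\wedge t,\,X_{\nu_n}\in\Kc\}$, we must have $|X_{\nu_n}-X_{k^*\delta_n}|\ge\eta$. The probability of this tends to zero, because $X$ is uniformly continuous on $[0,t]$.
\end{proof}

\section{Proofs for Section \ref{sec:app}}\label{app:examples}

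\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Let $Q\ge0$ be nonincreasing with $\int_0^1Q\le x$. Since $w\le w_p$, the layer-cake formula and H\"older's inequality give
\begin{equation}\label{holder}
\int_0^pQ^\gamma\,dw\le\int_0^pQ^\gamma\,dw_p\le x^\gamma V(p).
\end{equation}
Equality holds in the second step only for $Q=\frac{x}{M(p)}g_p1_{(0,p)}$. For this $Q$ it holds in the first step too, because $g_p$ is constant where $w<w_p$. If $p<p'$, the optimizer for $p$ is feasible but not optimal for $p'$. Hence $V(p)<V(p')$.

Let a plan have nonincreasing quantile function $Q$, and suppose $p:=\P[X_\tau>x_K]>0$, as is the case for optimal plans. By \eqref{holder},
\[
J(x;\tau)=\int_0^p(Q^\gamma-K)\,dw\le x^\gamma V(p)-Kw(p).
\]
Conversely, for any $p$, the optimizer in \eqref{holder} defines a law on $[0,\infty)$ with mean $x$. Such a law is a mixture of laws with at most two atoms and mean $x$, so a mixture of exit times attains it. Its value is at least $x^\gamma V(p)-Kw(p)$. The lemma follows from the equality case.
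\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:option}]
Let $p$ be a maximizer at $x$ in Lemma~\ref{lem:quantile}, and put $b:=x/M(p)\ge x_K$. The corresponding optimal law gives no mass to $(0,b)$, and its support contains $[b,\infty)$.

Suppose $p<1$, and extend $g_p$ by the value $1$ beyond $p$. By \eqref{holder}, the function
\[
p'\mapsto x^\gamma\Big(\int_0^{p'}g_p\Big)^{-\gamma}\int_0^{p'}g_p^\gamma\,dw-Kw(p')
\]
is maximal at $p'=p$. Differentiating, and using $\int_0^pg_p^\gamma\,dw=s(p)M(p)$, we get
\begin{equation}\label{foc}
b=b(p):=\left(\frac{K}{1-\gamma s(p)/w'(p)}\right)^{1/\gamma},\qquad x=b(p)M(p).
\end{equation}
Here $0<s(p)\le w'(p)$, with equality exactly when $p\le\bar p$. So $b(p)\in(x_K,x^*]$, and $b(p)<x^*$ for $p>\bar p$.

Suppose $M(p)<1$ for all maximizers at $x$. Then each of them satisfies $p<1$ and $x\vee x_K<b\le x^*$. The ratio $u(y)/y$ vanishes on $(0,x_K]$ and is strictly increasing on $[x_K,x^*]$. Hence $u(x)$ lies strictly below the chord over $[a',b']$, for $b'\in(x\vee x_K,b)$ and small $a'>0$. Thus $x$ is idle. This applies to all $x<x_K$, because then $b>x$.

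Suppose instead that $M(p)>1$ for all maximizers at $x$. Then $b<x$, and every optimal law charges both $(x_K,x)$ and $(x,\infty)$. Since $u$ is strictly concave on $I=(x_K,\infty)$, the state $x$ is active.

The two general bounds now follow from Theorem~\ref{thm:cost}. For (i)--(iii), it remains to identify enough idle and active states to apply Theorem~\ref{thm:cost}(ii).

(i) Let $x<x^*$. There is $p<p^*$ with $x^*M(p)=x$. Put $\lambda:=w'(p)u'(x^*)$ and $Q^*:=x^*g_p1_{(0,p)}$. We have $u(y)\le u'(x^*)y$, with equality at $0$ and $x^*$. Also $w_1'(v)>w'(p)$ for $v<p$, and $w_1'(v)<w'(p)$ for $v>p$. It follows that, for $v\ne p$, $Q^*(v)$ is the unique maximizer of $y\mapsto w_1'(v)u(y)-\lambda y$. For any plan with quantile function $Q$,
\[
J(x;\tau)\le\int_0^1u(Q)\,dw_1\le\int_0^1\big(w_1'\,u(Q^*)-\lambda Q^*\big)\,dv+\lambda x=\int_0^1u(Q^*)\,dw,
\]
with equality only if $Q=Q^*$. So $p$ is the only maximizer, and $M(p)<1$. Hence $(0,x^*)\subseteq\Ic$, while $[x^*,\infty)=\Gamma\subseteq\Ac$.

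(ii) On $(0,\bar p]$ we have $b(p)M(p)\le x^*M(\bar p)<x^*$. On the compact set $\{p\in[\bar p,1]:M(p)\le1\}$, which does not contain $1$, the product $b(p)M(p)$ is continuous and below $x^*$. Thus $x':=\sup\{b(p)M(p):M(p)\le1\}<x^*$. By \eqref{foc}, every maximizer at a state $x>x'$ has $M(p)>1$. Hence $[x',\infty)\subseteq\Ac$.

(iii) Since $V$ is strictly increasing, every maximizer at a larger state is at least every maximizer at a smaller state. By \eqref{foc}, $p_0$ is a maximizer at no more than one state. Let $\bar x$ be the infimum of the states that have a maximizer $p\ge p_0$. Then all maximizers are below $p_0$ for $x<\bar x$, and above $p_0$ for $x>\bar x$. The former states are idle and below $x^*$, and the latter are active and above $x_K$. Hence $\bar x\in[x_K,x^*]$, $(0,\bar x)\subseteq\Ic$ and $[\bar x,\infty)\subseteq\Ac$.
\end{proof}

\end{document}
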